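# PREVENTING JAMMING IN RELAXATION ALGORITHMS BY SPARSE PAUSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relaxation algorithm applies $p$ point-to-set maps in a prescribed order. We assume that the maps satisfy the standard locally uniform descent hypothesis and that each of them recurs infinitely often. We show that arbitrarily sparse pauses, governed by a table of bits that grows arbitrarily slowly, make every cluster point a solution. The bounded gaps, convexity, semicontinuity, descent along segments and boundedness used for this conclusion in Meyer's averaging theorem are not needed. We also show that a deterministic finite-state scheme with the same guarantee must, in the worst case, evaluate nearly $p$ maps per move. Under additional boundedness, progress and Kurdyka-Łojasiewicz assumptions, a threshold rule yields convergent sequences of finite length for the same orders.

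## I. INTRODUCTION

Consider a problem $P$ whose solution set in $E^n$ has the form $D(P)=D(P_1)\cap\cdots\cap D(P_p)$. A relaxation method treats one problem $P_j$ at a time through a point-to-set map $A_j(.)$, and measures progress by a cost $v(.)$. We adopt the setting of Meyer [11] and keep his numbering of Hypotheses 1-4.

**Hypothesis 1:** The set $T\subset E^n$ is closed and $v(.)$ is a real function on $T$. For each $j$ and each $z$ in $T$, the set $A_j(z)$ is a non-empty subset of $T$, and $D(P_j)=\{z\in T\mid z\in A_j(z)\}$.

**Hypothesis 2:** For each $j$ and each $z$ in $T\setminus D(P_j)$, there are $\varepsilon>0$, $\delta>0$ and $\lambda$ such that
$$v(y')\le v(z')-\delta\quad\text{and}\quad v(z')\ge\lambda$$
for all $z'$ in $B(z,\varepsilon)\cap T$ and all $y'$ in $A_j(z')$.

The basic method follows a given order $\{m(i)\}$ with values in $\{1,\dots,p\}$.

**Algorithm 1:** Let $z_1$ in $T$ be given. For $i=1,2,\dots$:

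Step 1: Obtain $y_i$ in $A_{m(i)}(z_i)$.

Step 2: Set $z_{i+1}=y_i$ if $v(y_i)<v(z_i)$, and $z_{i+1}=z_i$ otherwise.

The usual restriction on the order is that of Fiorot and Huard [5].

**Hypothesis 3:** For some integer $r$, any $r+1$ consecutive terms of $\{m(i)\}$ include all the indices $1,\dots,p$.

Even under Hypotheses 1-3, Algorithm 1 may jam, that is, have cluster points outside $D(P)$ ([5], [14]). Meyer [10] gave two adaptive remedies. As described in [11], one is expensive in computation and the other in memory. He then proposed averaging, at the price of a stronger hypothesis.

**Algorithm 2:** Proceed as in Algorithm 1, except that when $v(y_i)<v(z_i)$,
$$z_{i+1}=z_i+\min\left\{1,\frac{v(z_i)-v(y_i)}{\|y_i-z_i\|}\right\}(y_i-z_i).$$

**Hypothesis 4:**

(i) $T$ is convex.

(ii) $v(.)$ is upper semicontinuous on $T$.

(iii) Hypothesis 2 holds with its first inequality strengthened to $v(z'+\mu(y'-z'))\le v(z')-\mu\delta$ for all $\mu$ in $[0,1]$.

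(iv) If $z\in D(P_j)$ and $\delta>0$, then $v(y')\ge v(z)-\delta$ for all $z'$ in $T$ close enough to $z$ and all $y'$ in $A_j(z')$.

Theorem 1 of [11] assumes Hypotheses 1, 3 and 4 and the boundedness of $\{y_i\}$. It concludes that the sequence of Algorithm 2 is bounded, has all its cluster points in $D(P)$, and is asymptotically regular, meaning that $\|z_{i+1}-z_i\|\to0$.

Later remedies mostly concern block coordinate descent. One may put a proximal term ([4], [6]) or a diminishing radius [9] in every subproblem of a cyclic method, or solve all the subproblems before each move and keep the best [3]. Convergence of the whole sequence under the Kurdyka-Łojasiewicz inequality is known for orders that satisfy Hypothesis 3 ([2], [15]) and, almost surely, for random orders [16]. Those three papers allow nonsmooth separable terms but assume locally Lipschitz gradients. Zangwill's spacer steps [17] may be sparse, but they do not control the cluster points of the iterates between them.

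We replace Hypothesis 3 by the following.

**Hypothesis 5:** Each index $1,\dots,p$ occurs infinitely often in $\{m(i)\}$.

Section II gives a new step rule that prevents jamming under Hypotheses 1, 2 and 5 alone. It departs from Algorithm 1 only by pauses, and both the number of pauses and the table that governs them grow as slowly as one wishes. An averaged version obtains all the conclusions of Meyer's theorem without Hypothesis 3 and without parts (ii) and (iv) of Hypothesis 4. Section III shows that, under Hypothesis 2, a deterministic scheme with finitely many states cannot avoid the worst-case cost of evaluating all the maps. Section IV treats convergence of the whole sequence under further assumptions, which do not include Lipschitz continuity.

## II. A SPARSE PAUSING SCHEME

Jamming is excluded if every map is used infinitely often near every cluster point. A form of this criterion appears in [16, Proposition 1], and the use of memory against jamming goes back to [10]. We enforce the criterion by the familiar device of listing countably many requirements and serving the first pending one.

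For $k=1,2,\dots$, partition $[-k,k)^n$ into half-open cubes of side $2^{-k}$. A *ticket* is a triple $(k,Q,j)$, where $Q$ is a cube of the $k$-th partition and $1\le j\le p$. Each level $k$ has finitely many tickets. List all the tickets as $(k_l,Q_l,j_l)$, $l=1,2,\dots$, with $k_l$ non-decreasing.

The scheme uses a *budget* $\omega(.)$, which is any non-decreasing unbounded map from the positive integers to the non-negative integers. It also uses radii $\rho_1,\rho_2,\dots$ in $(0,\infty]$. Infinite radii give full steps. Finite radii give averaged steps, in the spirit of [9] and [11].

**Algorithm 3:** Let $z_1$ in $T$, $\{m(i)\}$, $\omega(.)$ and $\{\rho_k\}$ be given.

Step 0: Set $i=1$ and $t=1$. No ticket has been drawn.

Step 1: Look for the least $l\le\omega(t)$ such that ticket $l$ has not been drawn and $z_i\in Q_l$. If there is none, set $\rho=\rho_t$ and go to Step 3. Otherwise draw ticket $l$ and set $\rho=\rho_{k_l}$.

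Step 2: While $m(i)\ne j_l$, set $z_{i+1}=z_i$ and increase $i$ by one.

Step 3: Obtain $y_i$ in $A_{m(i)}(z_i)$. Let $\mu_i$ be the largest $\mu$ in $[0,1]$ with $\mu\|y_i-z_i\|\le\rho$, and let $x_i=z_i+\mu_i(y_i-z_i)$.

Step 4: If $v(x_i)<v(z_i)$, set $z_{i+1}=x_i$ and increase $t$ by one. Otherwise set $z_{i+1}=z_i$.

Step 5: Increase $i$ by one and go to Step 1.

An iteration with $z_{i+1}\ne z_i$ is a *move*, so $t-1$ counts the moves already made. An execution of Step 2 is a *pause*. A drawn ticket is *redeemed* at the next execution of Step 3.

**Lemma 1:** Suppose that Hypotheses 1 and 5 hold, and that $T$ is convex or all the radii are infinite. Then Algorithm 3 is well defined, $\{z_i\}$ lies in $T$, and $\{v(z_i)\}$ is non-increasing. Every drawn ticket $l$ is redeemed at an iteration $i$ with $z_i\in Q_l$ and $m(i)=j_l$, and different tickets are redeemed at different iterations. At most $\omega(t)$ pauses precede the $t$-th move.

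**Proof:** Either $x_i=y_i$, or $x_i$ lies on a segment of the convex set $T$. Hence the iterates stay in $T$, and Step 4 makes the cost non-increasing. Step 2 ends by Hypothesis 5 and leaves the point unchanged. At most one ticket is drawn between two executions of Step 3. Finally, until the $t$-th move is made, only tickets $1,\dots,\omega(t)$ can be drawn, each at most once. □

**Lemma 2:** Under the assumptions of Lemma 1, let $z_*$ be a cluster point of $\{z_i\}$, let $\varepsilon>0$, and let $1\le j\le p$.

(i) If there are finitely many moves, then Step 3 is executed infinitely often with $z_i=z_*$ and $m(i)=j$.

(ii) If there are infinitely many moves, then for every large $k$ some ticket $(k,Q,j)$ with $Q\subset B(z_*,\varepsilon)$ is redeemed.

**Proof:** (i) Eventually $z_i=z_*$ and $t$ is constant. Only finitely many tickets are drawn, so every late iteration executes Step 3. The claim follows from Hypothesis 5.

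(ii) Fix a subsequence that converges to $z_*$, and take $k>\|z_*\|$ with $\sqrt n\,2^{-k}<\varepsilon$. Some cube $Q$ of level $k$ contains infinitely many terms of the subsequence. Then $z_*$ lies in the closure of $Q$, so $Q\subset B(z_*,\varepsilon)$. Let $l$ be the number of the ticket $(k,Q,j)$.

The sequence enters or remains in $Q$ at infinitely many iterations and is constant only over finite stretches. Thus infinitely many moves end in $Q$, and each is followed by Step 1. Since $t\to\infty$, eventually $\omega(t)\ge l$. From then on, as long as ticket $l$ is undrawn, each of these executions of Step 1 draws a ticket numbered at most $l$. There are only $l$ such tickets. Hence ticket $l$ is drawn, and by Lemma 1 it is redeemed. □

**Theorem 1:** Assume Hypotheses 1 and 5, and let $\{z_i\}$ be generated by Algorithm 3 with any budget $\omega(.)$.

(i) If Hypothesis 2 holds and all the radii are infinite, then every cluster point of $\{z_i\}$ is in $D(P)$.

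(ii) Suppose that parts (i) and (iii) of Hypothesis 4 hold, that the computed points $y_i$ form a bounded set, and that the radii are finite with $\rho_k\to0$ and $\sum_k\rho_k=\infty$. Then $\{z_i\}$ is bounded and asymptotically regular, and all its cluster points are in $D(P)$.

In both cases at most $\omega(t)$ pauses precede the $t$-th move.

**Proof:** The bound on the pauses is in Lemma 1. In case (ii), each iterate lies in the convex hull of $z_1$ and the computed points $y_i$. Hence $\{z_i\}$ is bounded, and there is $\Delta>0$ such that $\|y_i-z_i\|\le\Delta$ at every execution of Step 3.

In either case, let $z_*$ be a cluster point. It lies in $T$ because $T$ is closed. Suppose that $z_*\notin D(P_j)$. Take $\varepsilon,\delta,\lambda$ from Hypothesis 2 in case (i), and from Hypothesis 4(iii) in case (ii). Whenever Step 3 is executed with $m(i)=j$ and $z_i\in B(z_*,\varepsilon)$, we have $\mu_i>0$ and $v(x_i)\le v(z_i)-\mu_i\delta$. That iteration is therefore a move, and
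$$v(z_{i+1})\le v(z_i)-\mu_i\delta. \tag{1}$$
Lemma 2(i) now rules out a finite number of moves.

By Lemma 2(ii), for every large $k$ there is an iteration $i(k)$ that satisfies (1) and redeems a ticket of level $k$. These iterations are distinct. The inequality $v(z_i)\ge\lambda$ holds for infinitely many $i$, and hence for all $i$ by monotonicity. Consequently
$$\delta\sum_k\mu_{i(k)}\le v(z_1)-\lambda. \tag{2}$$
In case (i), $\mu_{i(k)}=1$. In case (ii), $\mu_{i(k)}\ge\min\{1,\rho_k/\Delta\}$. In both cases the sum diverges, which contradicts (2). Thus $z_*\in D(P)$.

It remains to prove asymptotic regularity in case (ii). A move has length at most $\rho_t$ or $\rho_{k_l}$, according to the outcome of Step 1. Each value of $t$ belongs to at most one move, and each level has finitely many tickets. Hence any given subscript is used by only finitely many moves. Since $\rho_k\to0$, we obtain $\|z_{i+1}-z_i\|\to0$. □

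Ostrowski [12] proved that the cluster points of a bounded, asymptotically regular sequence in $E^n$ form a connected set. This gives the next result.

**Corollary 1:** Under the assumptions of Theorem 1(ii), if $D(P)$ has no connected subset with more than one point, in particular if it is countable, then $\{z_i\}$ converges to a point of $D(P)$.

No map is evaluated during a pause, and every other iteration evaluates exactly one. The additional storage consists of the counter $t$, the number of the current ticket and $\omega(t)$ bits. Step 1 makes at most $\omega(t)$ membership tests. Under Hypothesis 3, a pause lasts at most $r$ iterations. With infinite radii, all but $r\,\omega(i)$ of the first $i$ iterations then follow the rule of Algorithm 1.

Hypothesis 5 cannot be weakened. Take $T=[0,1]$, $v(z)=z$, $z_1=1$ and $A_j(z)=\{z/2\}$, and let the other maps be the identity. If $j$ occurs only finitely often, every sequence with $z_{i+1}$ on the segment from $z_i$ to $A_{m(i)}(z_i)$ stops short of $D(P)=\{0\}$.

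## III. A LOWER BOUND FOR FINITE-STATE SCHEMES

We now ask whether the table could be kept bounded. We allow the competing schemes to choose their own order, to consult a clock, and to compute without restriction between two moves.

A *scheme with $s$ states* works in stages $t=1,2,\dots$. It begins stage $t$ at a point $\zeta_t$ in a state $\sigma_t\in\{1,\dots,s\}$, with $\zeta_1=z_1$ and $\sigma_1=1$. It evaluates maps at $\zeta_t$, one after another. It ends the stage by selecting a state $\sigma_{t+1}$ and one of the answers as $\zeta_{t+1}$, with $v(\zeta_{t+1})<v(\zeta_t)$. If a stage never ends, the sequence remains at $\zeta_t$.

Every decision is a deterministic function of $t$, $\sigma_t$, $\zeta_t$ and the answers received during the stage. These functions may depend on $T$, $v$ and $p$, but not otherwise on the maps. Algorithm 1 with a periodic order is such a scheme. So is the greedy rule, which evaluates all $p$ maps and keeps the best answer.

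Fix an integer $K\ge1$, let $N=10(p+1)K$, and define
$$T_N=\bigl(\{1,\dots,N\}\times\{0,1,\tfrac12,\tfrac13,\dots\}\bigr)\cup\{(0,-1)\},\qquad v(c,h)=h,\qquad z_1=(1,1).$$
A scheme is *reliable on $T_N$* if its cluster points lie in $D(P)$ for all point-to-point maps $a_1,\dots,a_p$ on $T_N$ that satisfy Hypotheses 1 and 2.

Call $1,\dots,N$ *letters*. A *word* is an infinite sequence of letters $c_1c_2\dots$ with $c_1=1$. A *prefix* is a non-empty finite initial part of a word. A *string* is any finite, possibly empty, sequence of letters. Each word defines a problem by
$$a_j\left(c,\tfrac1t\right)=\left(c_{t+1},\tfrac1{t+1}\right)\ \text{ for all } j,c,t,\qquad a_j(z)=z\ \text{ if } v(z)\le0. \tag{3}$$
Hypotheses 1 and 2 hold, because $T_N$ is compact and every non-fixed point is isolated and is sent to a point of lower cost.

On this problem a reliable scheme must end every stage, and $\zeta_t=(c_t,1/t)$. Let $J_t$ be the set of indices that it evaluates in stage $t$. Both $J_t$ and $\sigma_{t+1}$ are determined by $(t,\sigma_t,c_t,c_{t+1})$. We say that the prefix $c_1\dots c_{t+1}$ *tests* $j$ if $j\in J_t$.

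**Lemma 3:** Let the scheme be reliable on $T_N$. Let $u$ be a prefix, $F$ a set of letters, $b\in F$ and $1\le j\le p$. There is a string $u'$ over $F$ such that $uu'xbd$ tests $j$ for every string $x$ over $F\setminus\{b\}$ and every letter $d$ in $F\setminus\{b\}$.

**Proof:** Suppose not. Starting from $u$, we can then repeatedly append a string $xbd$ of the stated form so that the resulting prefix does not test $j$. This produces a word in which $b$ occurs infinitely often. With $t_0=|u|+1$, we have $j\notin J_t$ whenever $t\ge t_0$ and $c_t=b$.

Modify the problem (3) of this word by setting $a_j(b,h)=(0,-1)$ for $0\le h\le1/t_0$. The only new non-fixed point is $(b,0)$, and $a_j$ lowers the cost by at least one throughout a neighborhood of it. Hypotheses 1 and 2 therefore still hold. By induction on the stages, the scheme never requests a modified value, so its run is unchanged. But $(b,0)$ is now a cluster point outside $D(P)$, which contradicts reliability. □

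A *coloring* is a map $\chi$ from the letters to $\{0,1,\dots,p\}$. We write $U_\chi=\chi^{-1}(0)$.

**Lemma 4:** Let the scheme be reliable on $T_N$. For each coloring $\chi$ there is a prefix $u_\chi$ such that $u_\chi xbd$ tests $\chi(b)$ whenever $x$ is a string over $U_\chi$, $b\notin U_\chi$ and $d\in U_\chi$.

**Proof:** List the letters outside $U_\chi$ as $b_1,\dots,b_L$, and let $F_l=U_\chi\cup\{b_l,\dots,b_L\}$. For $l=1,\dots,L$, apply Lemma 3 to the prefix $1u'_1\dots u'_{l-1}$, the set $F_l$, the letter $b_l$ and the index $\chi(b_l)$, and call the resulting string $u'_l$. Put $u_\chi=1u'_1\dots u'_L$. If $b=b_l$, then the string $u'_{l+1}\dots u'_Lx$ and the letter $d$ use only letters of $F_l\setminus\{b_l\}$. The property of $u'_l$ gives the claim. □

A scheme with few states cannot remember which coloring it has been shown. The next proof turns this into a bound.

**Theorem 2:** Suppose that a scheme with $s$ states is reliable on $T_N$, where $N=10(p+1)K$. Then on some problem of the form (3), the stages in which it evaluates all $p$ maps have upper density at least $1-\beta$, where
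$$\beta=2sN\exp\left(-K/(p+1)^2\right).$$

**Proof:** For $t\ge2$, a *configuration for stage $t$* is a pair $(\sigma_{t-1},c_{t-1})$ that occurs for some word. There are at most $sN$ of them. A configuration and the next two letters $c_t=b$, $c_{t+1}=d$ determine $J_t$. Call an ordered pair $(b,d)$ of distinct letters *deficient* for the configuration if $J_t\ne\{1,\dots,p\}$.

For each stage and configuration, fix a maximal family of deficient pairs, no two of which share a letter. Label each pair in the family with one index missing from the corresponding $J_t$. Call the configuration *large* if the family has at least $K$ pairs. If it is not large, let $V$ be the set of letters in the family. Then $|V|\le2K-2$, and by maximality every deficient pair has a letter in $V$. For a large configuration put $V=\emptyset$.

Say that $\chi$ *excludes* a configuration if its family contains a pair $(b,d)$ with label $j$ such that $\chi(b)=j$ and $\chi(d)=0$. By Lemma 4:

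(*) If $c_1\dots c_{t-1}=u_\chi x$ with $x$ a string over $U_\chi$, then $\chi$ does not exclude the resulting configuration for stage $t$.

Call $t$ *bad for $\chi$* if some large configuration for stage $t$ is not excluded by $\chi$. Choose $\chi$ uniformly at random. The pairs in a family are disjoint, so a large configuration escapes exclusion with probability at most $(1-(p+1)^{-2})^K$. Thus each $t$ is bad with probability at most $\beta/2$.

The variable $|U_\chi|$ has mean $10K$ and variance at most $10K$. By Chebyshev's inequality, $|U_\chi|>4K$ with probability at least $1/2$. Conditionally on this event, each $t$ is bad with probability at most $\beta$. Apply Fatou's lemma to the proportion of bad stages among the first $M$, as $M\to\infty$. It yields a coloring $\chi$ with $|U_\chi|>4K$ whose bad stages have lower density at most $\beta$.

Fix this $\chi$ and extend $u_\chi$ to a word. Let $V_t$ be the set $V$ of the configuration for stage $t$, with $V_1=\emptyset$. It depends only on $c_1,\dots,c_{t-1}$. For $t>|u_\chi|$ choose
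$$c_t\in U_\chi\setminus\bigl(V_t\cup V_{t-1}\cup\{c_{t-1}\}\bigr).$$
This is possible because at most $4K-3$ letters are forbidden.

Suppose that $t>|u_\chi|$ is not bad. By (*), its configuration is not excluded, and so it is not large. The letters $c_t$ and $c_{t+1}$ are distinct and lie outside $V_t$. Hence $(c_t,c_{t+1})$ is not deficient, and $J_t=\{1,\dots,p\}$. Such stages have upper density at least $1-\beta$. □

For fixed $s$ and $p$, $\beta\to0$ as $K\to\infty$. If a scheme with $s$ states is reliable on every $T_N$, the upper limit of its average number of evaluations per move therefore exceeds any given number below $p$ on some problem. The same holds if the scheme also remembers a fixed number $R$ of previous points. This only multiplies the number of configurations, and hence $\beta$, by $N^R$.

In contrast, Algorithm 3 with the cyclic order and infinite radii has at most $p\,2^{\omega(t)}$ states at stage $t$. It is reliable by Theorem 1, and on every problem (3) it makes exactly one evaluation per move. Any unbounded growth of the memory thus reduces the cost on these problems from $p$ to $1$.

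## IV. A THRESHOLD SCHEME

Corollary 1 says nothing when $D(P)$ contains a continuum. For that case we use a Kurdyka-Łojasiewicz inequality stated in terms of the maps. Call $\varphi:[0,\theta)\to[0,\infty)$ *desingularizing* if it is continuous and concave, $\varphi(0)=0$, and it has a positive derivative on $(0,\theta)$.

**Hypothesis 6:**

(i) $T$ is bounded and $v(.)$ is bounded below.

(ii) For each $\tau>0$ there is $\eta>0$ such that, for all $j$, all $z$ in $T$ and all $y$ in $A_j(z)$, the inequality $v(z)-v(y)>\tau\|y-z\|$ implies $v(z)-v(y)\ge\eta$.

(iii) For each real $c$ there are $\theta>0$ and a desingularizing $\varphi$ on $[0,\theta)$ with the following property. If $z\in T$ and $0<v(z)-c<\theta$, then for some $j$ every $y$ in $A_j(z)$ satisfies
$$\varphi'(v(z)-c)\,\bigl(v(z)-v(y)\bigr)\ge\|y-z\|>0.$$

The next algorithm compares Meyer's ratio of decrease to length with a threshold. Reducing a tolerance after an unproductive trial is a classical device ([13]; see also [4], [7]), and the telescoping of $\varphi$ below is standard ([1], [2]). What removes the need for bounded gaps and Lipschitz constants is that all $p$ rejections occur at the same point.

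**Algorithm 4:** Let $z_1$ in $T$, $\{m(i)\}$ and $\tau>0$ be given.

Step 0: Set $i=1$ and $J=\emptyset$.

Step 1: Obtain $y_i$ in $A_{m(i)}(z_i)$.

Step 2: If $v(z_i)-v(y_i)>\tau\|y_i-z_i\|$, set $z_{i+1}=y_i$ and $J=\emptyset$. Otherwise set $z_{i+1}=z_i$ and add $m(i)$ to $J$.

Step 3: If $J=\{1,\dots,p\}$, halve $\tau$ and set $J=\emptyset$.

Step 4: Increase $i$ by one and go to Step 1.

**Theorem 3:** Under Hypotheses 1, 2, 5 and 6, every sequence generated by Algorithm 4 satisfies $\sum_i\|z_{i+1}-z_i\|<\infty$ and converges to a point of $D(P)$.

**Proof:** Let $\tau_1,\tau_2,\dots$ be the successive thresholds, and let phase $k$ consist of the iterations that use $\tau_k$. By Hypothesis 6(i) and (ii), each phase contains finitely many moves. By Hypothesis 5, each phase therefore ends. If phase $k$ ends at $w_k$, then for every $j$ there is $y_{k,j}$ in $A_j(w_k)$ with
$$v(w_k)-v(y_{k,j})\le\tau_k\|y_{k,j}-w_k\|. \tag{4}$$

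Let $c=\lim v(z_i)$ and $h_k=v(w_k)-c$. If some $h_k=0$, no later move occurs and the length is finite. Otherwise, take $\theta$ and $\varphi$ from Hypothesis 6(iii). For all large $k$ we have $0<h_k<\theta$, and (4) gives $\tau_k\varphi'(h_k)\ge1$. By Step 2 and the concavity of $\varphi$, the total length of the moves in phase $k+1$ is at most
$$\frac{h_k-h_{k+1}}{\tau_{k+1}}\le2\varphi'(h_k)(h_k-h_{k+1})\le2\bigl(\varphi(h_k)-\varphi(h_{k+1})\bigr).$$
These bounds have a finite sum. In both cases, then, the sequence has finite length and converges to some $z_*$ in $T$.

We have $w_k\to z_*$, and the right side of (4) tends to zero because $T$ is bounded. If $z_*\notin D(P_j)$, Hypothesis 2 would bound the left side below by some $\delta>0$ for all large $k$. Hence $z_*\in D(P)$. □

## V. CONCLUSION

We close by applying the results to block coordinate descent. Let $E^n$ be the orthogonal sum of subspaces $W_1,\dots,W_q$. Let $v(.)$ be continuous on $E^n$, and suppose that $T=\{z\mid v(z)\le v(z_1)\}$ is bounded. For $z$ in $T$, let $M_b(z)$ be the set of global minimizers of $v$ on $z+W_b$. A common fixed point of $M_1,\dots,M_q$ is called a *blockwise minimizer*. Hypothesis 4(iii) fails at any point that is a local but not a global minimizer along a block, so the theorem of [11] does not cover these maps in general.

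If $v$ is continuously differentiable, let $G_b(z)$ be the projection of $\nabla v(z)$ on $W_b$. The Armijo map is $a_b(z)=z-\alpha G_b(z)$, where $\alpha$ is the largest of $1,\frac12,\frac14,\dots$ such that
$$v(z-\alpha G_b(z))\le v(z)-\tfrac12\alpha\|G_b(z)\|^2.$$
The function $v$ has the *KL property* at $\bar z$ if there is a desingularizing $\varphi$ on some $[0,\theta)$ such that $\varphi'(v(z)-v(\bar z))\|\nabla v(z)\|\ge1$ for all $z$ near $\bar z$ with $0<v(z)-v(\bar z)<\theta$. Real analytic functions and continuously differentiable semi-algebraic functions have this property everywhere ([1], [8]).

**Corollary 2:** In this setting, let the order satisfy Hypothesis 5 for the maps in use.

(i) Every cluster point of Algorithm 3, with infinite radii and the maps $M_b$, is a blockwise minimizer.

(ii) Suppose that $v$ is continuously differentiable and has the KL property at each point of $T$. Then Algorithm 4 with the $q$ maps $a_b$ converges with finite length to a stationary point. With the $2q$ maps $a_b$ and $M_b$, it converges with finite length to a blockwise minimizer.

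**Proof:** The set $T$ is compact, so $v$ is bounded below and each $M_b(z)$ is a non-empty subset of $T$. If $z\notin M_b(z)$, there are $w$ in $W_b$ and $\delta>0$ with $v(z+w)<v(z)-\delta$. This inequality persists near $z$. Thus the maps $M_b$ satisfy Hypotheses 1 and 2, and (i) follows from Theorem 1(i).

For (ii), given $\gamma>0$, choose $d(\gamma)>0$ such that $\|\nabla v(x)-\nabla v(z)\|\le\gamma/2$ whenever $z\in T$ and $\|x-z\|\le d(\gamma)$. If $\|G_b(z)\|\ge\gamma$, the mean value theorem shows that every Armijo trial of length at most $d(\gamma)$ succeeds. The accepted step therefore has length at least $\min\{\gamma,d(\gamma)/2\}$, and
$$v(z)-v(a_b(z))\ge\eta(\gamma):=\tfrac12\gamma\min\{\gamma,d(\gamma)/2\}. \tag{5}$$
The map $a_b$ sends $T$ into $T$, and its fixed points are the zeros of $G_b$. By (5) and the continuity of $G_b$, it satisfies Hypothesis 2.

To verify Hypothesis 6(ii), let $y=a_b(z)$ or $y\in M_b(z)$, and suppose that $v(z)-v(y)>\tau\|y-z\|$. If $\|y-z\|>d(\tau)$, the decrease exceeds $\tau d(\tau)$. Otherwise the mean value theorem gives
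$$v(z)-v(y)\le\bigl(\|G_b(z)\|+\tau/2\bigr)\|y-z\|,$$
so $\|G_b(z)\|>\tau/2$. Since $v(y)\le v(a_b(z))$, the decrease is then at least $\eta(\tau/2)$ by (5).

To verify Hypothesis 6(iii), fix $c$. If $v$ does not take the value $c$ on $T$, the condition is vacuous for small $\theta$. Otherwise, cover the compact set $\{z\in T\mid v(z)=c\}$ by finitely many open neighborhoods given by the KL property, and let $\psi$ be the sum of their desingularizing functions. For small $\theta$, compactness places every $z$ in $T$ with $0<v(z)-c<\theta$ in one of these neighborhoods. Hence $\psi'(v(z)-c)\|\nabla v(z)\|\ge1$. Choose $b$ with $\|G_b(z)\|\ge\|\nabla v(z)\|/\sqrt q$. Then $y=a_b(z)$ differs from $z$ and satisfies $v(z)-v(y)\ge\frac12\|G_b(z)\|\,\|y-z\|$. Thus $\varphi=2\sqrt q\,\psi$ has the required property, and Theorem 3 applies. □

Exact block minimization of a continuous function with a bounded level set can therefore be freed from jamming by arbitrarily sparse pauses, with no change to its subproblems.

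Theorem 1 is asymptotic and gives no rate, and a smaller budget may postpone the escape from a jam. Theorem 2 concerns deterministic schemes on the whole class defined by Hypotheses 1 and 2. It does not apply to random orders or to narrower classes, such as that of Hypothesis 4. Algorithm 4 obtains finite length at the price of rejecting some improving steps.
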